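# Energy-constrained entanglement cost and the price of sequential simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much entanglement is saved in sequential channel simulation when the discriminator's energy is limited, a question raised in [Wilde, Phys. Rev. A **98**, 042338 (2018)]. For the noiseless channel of dimension $d$, I prove that a cap on the total energy saves nothing. The cost stays at $\log d$ ebits per use, although a parallel simulator needs only the Schumacher rate. Now suppose that the cap holds in each window of $w$ out of the $n$ uses. At every rate strictly between these two values, and for all $w$ above a constant, the optimal infidelity is then $\Theta(1/\log^2(2n/w))$. The lower bound covers all two-way LOCC protocols, and the matching protocol withstands every adaptive discriminator that obeys the cap. I then find single-letter formulas for the sequential entanglement cost of the pure-loss and pure-amplifier bosonic channels under a cap on the total photon number, matching Wilde's lower bound. A constraint on the mean photon number alone leaves the cost of these two channels unchanged.

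## I. Introduction

Shared entanglement, together with local operations and classical communication (LOCC), can replace a quantum channel. The smallest rate of ebits that suffices is the channel's entanglement cost. Berta *et al.* [1] characterized it when all $n$ inputs arrive at once. Wilde [2] proposed the sequential version, in which each output is due before the next input arrives and the discriminator may be adaptive. He evaluated it for several channels, including the pure-loss and pure-amplifier channels.

Much has been learned since. The sequential cost is known for all Gaussian channels [3,4], and the optimal simulation fidelity is known for the two channels just mentioned [5]. Following work of Fang on qubit channels [6], Adesso and Fang [7] showed that the sequential cost of a finite-dimensional channel is at most its entanglement of formation. At any higher rate, the error of their protocol falls polynomially in $n$. In all of these results the input energy is unrestricted.

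The conclusion of [2] proposes to restrict it. It anticipates that the cost will drop, and it asks whether the lower bound for bosonic channels [2, Proposition 4] can then be attained. Energy-constrained two-way capacities of the pure-loss channel were found recently [8,9], but to my knowledge the simulation question has remained open.

In this paper, I show that there is a sharp limit on such savings. Consider the noiseless channel of dimension $d$. Let $S(E)<\log d$ be the largest entropy of an input of mean energy at most $E$. Suppose that each window of $w$ consecutive inputs carries energy at most $wE$ with certainty. A simulator allowed to wait for the end of each window needs only $S(E)$ ebits per use and makes no error, by Schumacher compression [10]. In contrast, every sequential simulator with infidelity $\varepsilon$ and a resource of Schmidt rank $M$ obeys

$$
\frac1n\log M\ \ge\ \log d-C\Big(\sqrt\varepsilon\,\log\frac{2n}{w}+\frac1w\Big),
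\tag{1}
$$

where $C$ does not depend on $n$, $w$ or $\varepsilon$ (Section III A). For a total cap, $w=n$, plain teleportation is therefore optimal. For shorter windows the logarithm leaves some room, and I construct a protocol that uses all of it (Section III B). At rates strictly between $S(E)$ and $\log d$, and for $w$ above a constant, the optimal infidelity is thus of order $1/\log^2(2n/w)$ (Theorem 1).

Loss changes the picture, because the environment already learns the input energy. Under a total cap of $nN_S$ photons, I prove that the pure-loss channel of transmissivity $\eta\in(0,1)$ costs exactly

$$
g_2\!\left(\frac{\eta N_S}{1+(1-\eta)N_S}\right),\qquad g_2(x)\equiv(x+1)\log(x+1)-x\log x,
$$

with a similar formula for the pure amplifier (Theorem 2). The constraint as literally stated in [2], on the mean energy only, gives no saving for these channels (Proposition 3).

Several ingredients come from earlier work. Both protocols use variable-length quantum codes [11] and an entanglement battery [12], in the combination introduced for channel simulation in [7]. The obstacle to overcome is entanglement spread [13]: the amount of entanglement left over must not reveal the input. The protocol of [7] removes this obstacle by making the mean consumption the same for all inputs, which forgoes any saving from an energy constraint. The dyadic argument for (1) is modeled on the Rademacher–Menshov inequality [14]. The averaging over time scales in Section III B is related to selective prediction [15].

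## II. Notions of energy-constrained channel simulation

Logarithms are base two. The letters $c,C$ denote positive constants that may change from line to line. They depend only on fixed data, such as the channel, the Hamiltonian, the energy bound and the rate.

### A. Sequential simulation under an energy cap

An $(n,M)$ sequential simulator [2] consists of a maximally entangled state $\Phi_M$ of Schmidt rank $M$ on $\bar A_0\bar B_0$, and LOCC channels from $A_t\bar A_{t-1}\bar B_{t-1}$ to $B_t\bar A_t\bar B_t$ for $t=1,\dots,n$. The final memories $\bar A_n\bar B_n$ are trivial. A discriminator prepares each input $A_t$ from its own quantum memory and the earlier outputs. It is *parallel* if it prepares all inputs in advance.

Let $\rho$ and $\tau$ be the discriminator's final states with the channel and with the simulator. I measure the error by the infidelity $1-\|\sqrt\rho\sqrt\tau\|_1^2$. The trace distance used in [2] gives the same asymptotic costs.

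**Definition 1 (Energy cap).** Let $H_A\ge0$ be a Hamiltonian with discrete spectrum and lowest eigenvalue zero. Let $w$ divide $n$, and group the rounds into $n/w$ consecutive *windows* of length $w$. A discriminator *obeys the $(E,w)$ cap* if the following holds. When $H_A$ is measured on each input that it emits, the outcomes in every window sum to at most $wE$ with certainty, whatever systems are returned to it. The case $w=n$ is called the *total cap*.

We may purify the discriminator and expand its state by inserting spectral projectors of $H_A$ before each call. By linearity, every term that violates the cap is zero, whichever operators are applied during the calls.

Let $\varepsilon^*(n,w,R)$ be the infimum, over simulators with $\log M\le nR$, of the worst infidelity against discriminators obeying the $(E,w)$ cap. The cost $E_C(\mathcal N;E)$ under the total cap is the infimum of the rates $R$ with $\varepsilon^*(n,n,R)\to0$. Define $E_C^{(p)}(\mathcal N;E)$ likewise for parallel discriminators and simulators that receive all inputs at once.

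### B. Entanglement batteries

A *battery* is a finite set $\Omega$ of labels with a *level* function $\ell:\Omega\to[0,\infty)$. Alice and Bob store the vector $\sum_x g(x)|x\rangle$ as

$$
\sum_x g(x)\,|x\rangle_{\bar A}|x\rangle_{\bar B}|\Phi_{r(x)}\rangle,\qquad r(x)\equiv\lfloor2^{\ell(x)}\rfloor .
$$

Preparing this state takes at most $\log|\Omega|+\max\ell$ ebits. A contraction is *implemented* if it is the action of the successful branch of an LOCC instrument. On failure the parties abort, and Bob outputs a fixed state from then on. Part (a) below is a form of the coherent variable-length transmission of [7].

**Lemma 1.** *Let $(\Omega,\ell)$ and $(\Omega',\ell')$ be batteries.*

*(a) For each basis vector $|b\rangle_A$, let $\pi_b$ be an injective partial map from $\Omega$ to $\Omega'$. Suppose that $\sum_b2^{\ell'(\pi_bx)}\le2^{\ell(x)}$ for every $x$, the sum running over those $b$ for which $\pi_bx$ is defined. Then the partial isometry $|b\rangle_A|x\rangle\mapsto|b\rangle_B|\pi_bx\rangle$ can be implemented with no further entanglement. In particular, levels can be lowered for free.*

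*(b) A contraction that connects only labels of equal level can be implemented with $\lceil\log|\Omega|\rceil+\lceil\log|\Omega'|\rceil$ further ebits.*

**Proof.** (a) Alice first tests locally whether $\pi_bx$ is defined. Since $\sum_br'(\pi_bx)\le r(x)$, there are isometries $\iota_{b,x}:\mathbb C^{r'(\pi_bx)}\to\mathbb C^{r(x)}$ whose ranges, for fixed $x$, are orthogonal. Let $G$ be the isometry $|b\rangle|\pi_bx\rangle|j\rangle\mapsto|x\rangle\,\iota_{b,x}|j\rangle$ on Bob's side. Let $U$ apply, to each block $x$, an independent random sign and an independent random Heisenberg–Weyl unitary.

Start from the desired output, apply $UG$, average over $U$, and trace out Alice. The resulting map is

$$
|b,x\rangle\langle b',x'|\mapsto\delta_{bb'}\delta_{xx'}\,|x\rangle\langle x|\otimes I/r(x).
$$

Tracing out Alice from the input gives the same map. By uniqueness of Stinespring dilations, an isometry on Alice's side turns the input into the desired output with $UG$ applied, superposed over a register that holds $U$. She measures this register and announces the result, and Bob undoes $UG$.

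(b) Bob teleports his copy of the label to Alice. She applies the contraction and teleports the new copy back. The factor $\Phi_{r(x)}$ is unaffected. ∎

## III. Bounds for the noiseless channel

Throughout this section the channel is the identity $\mathrm{id}_d$, and $0<E<\operatorname{Tr}\{H_A\}/d$. Then $S(E)\in(0,\log d)$ is the entropy of the Gibbs state of mean energy $E$.

### A. Lower bound

**Proposition 1.** *Suppose that an $(n,M)$ sequential simulator of $\mathrm{id}_d$ has infidelity at most $\varepsilon$ against every parallel discriminator obeying the $(E,w)$ cap. Then (1) holds, with $C$ depending only on $d$ and $\|H_A\|/E$.*

The idea is as follows. The cap lets the discriminator send maximally entangled inputs during any one short segment of a window, and such a segment costs $\log d$ per round. If the simulator's memory were independent of the inputs, the segment would cost the same when left idle, so every segment would be paid for in full. The proof controls the actual dependence, losing about $n\sqrt\varepsilon$ ebits at each dyadic time scale.

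Let us set up notation. We may assume that $\log M\le n\log d$. Write each LOCC channel with product Kraus operators, and record the Kraus labels in a register $Y$ (for continuous labels, read sums as integrals). A *memory vector* is an unnormalized vector on $Y\bar A\bar B$. For $\omega\ge0$ on these systems, put

$$
\mathcal E(\omega)\equiv\operatorname{Tr}\{\omega\}\,H(\bar B|Y)_{\omega/\operatorname{Tr}\{\omega\}},
$$

with $Y$ dephased, and write $\mathcal E(x)$ for $\mathcal E(|x\rangle\langle x|)$.

For each value of $Y$, Bob's memory lies in a fixed subspace of dimension at most $Md^n$, because his Kraus operators are then fixed and have emitted at most $n$ outputs. Only vectors with this support occur below. With $\Lambda\equiv2n\log d$, standard entropy inequalities give $0\le\mathcal E(\omega)\le\Lambda\operatorname{Tr}\{\omega\}$ and

$$
0\le\mathcal E(\omega_1+\omega_2)-\mathcal E(\omega_1)-\mathcal E(\omega_2)\le\operatorname{Tr}\{\omega_1+\omega_2\}.
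\tag{2}
$$

Call a round *idle* if its input is a fixed ground state. Call it *active* if its input is half of $\Phi_d$, the other half being a reference $A'$. A pattern of idle and active rounds defines a contraction $T$ on memory vectors: feed these inputs, run the simulator, and project the outputs and references onto their ideal pure state. Put $\Delta_T(x)\equiv\mathcal E(x)-\mathcal E(Tx)$.

**Lemma 2.** *Let $T$ be the contraction of a pattern on $k$ consecutive rounds. Then*

$$
\Delta_T(x)\ge-k\|x\|^2\log d.
\tag{3}
$$

*If all $k$ rounds are active and $\|x\|\le1$, then*

$$
\Delta_T(x)\ge(2\|Tx\|^2-1)\,k\log d-1 .
\tag{4}
$$

*If $\|x\|,\|x'\|\le1$ and $\xi\in(0,1]$, then*

$$
\Delta_T(x)\le(1+\xi)\Delta_T(x')+2\xi k\log d+4+8\Lambda\|x-x'\|^2/\xi .
\tag{5}
$$

**Proof.** By homogeneity, take $\|x\|=1$ for (3) and (4). Let $\omega$ be the state before the projection, and let $B$ denote all $k$ outputs. Separable operations do not increase the average entanglement entropy of a pure state [16], so $\mathcal E(x)\ge H(B\bar B|Y)_\omega$. Also $\mathcal E(Tx)\le H(\bar B|Y)_\omega$ by (2). Hence $\Delta_T(x)\ge H(B|\bar BY)_\omega\ge-k\log d$.

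For active rounds,

$$
H(B|\bar BY)_\omega\ge H(A')_\omega-H(A'B)_\omega\ge k\log d-1-2(1-\|Tx\|^2)k\log d.
$$

The first inequality is weak monotonicity, and the second is Fano's inequality. This proves (4).

For (5), I use a device from the study of entanglement of superpositions [17]. With $e=x-x'$ and $v=\sqrt\xi\,x'-e/\sqrt\xi$,

$$
|x\rangle\langle x|+|v\rangle\langle v|=(1+\xi)|x'\rangle\langle x'|+(1+1/\xi)|e\rangle\langle e| .
$$

The trace of this operator is at most $2+2\|e\|^2/\xi$. Applying (2) to it and to its image under $T$ gives

$$
\Delta_T(x)+\Delta_T(v)\le(1+\xi)\Delta_T(x')+(1+1/\xi)\Delta_T(e)+4+4\|e\|^2/\xi .
$$

Now use $\Delta_T(e)\le\Lambda\|e\|^2$, and apply (3) to $v$, for which $\|v\|^2\le2\xi+2\|e\|^2/\xi$. ∎

**Proof of Proposition 1.** Set $r=\lceil2\|H_A\|/E\rceil$, $L=\lceil\log(n/w)\rceil$ and $\xi=\sqrt\varepsilon$. We may assume that $\varepsilon>0$. We may also assume that $w\ge r$ and $\xi(L+2)\le1$, since (1) is otherwise trivial for large $C$. It suffices to show that $\log M\ge n\log d-C\Gamma$, where

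$$
\Gamma\equiv n\xi(L+2)+n/w .
$$

*The tests.* Split each window into $r$ consecutive segments of lengths $w_1,\dots,w_r\le2w/r$. A window with at most one active segment obeys the cap. Make the windows the leaves of a binary tree of depth $L$, padding with empty windows at the end. Write $I^-$ and $I^+$ for the earlier and later child of a node $I$.

For $1\le i\le r$, let $T^i_I$ be the contraction in which exactly the $i$th segment of each window of $I$ is active. Set $\mu=1/(r(L+2))$ and $p=1-r\mu$, so that $p\ge\mu$ and $p^{L+1}\ge1/3$. Define recursively

$$
G_I=pT_I^0+\mu\sum_{i=1}^rT_I^i,
$$

where $T^0_I$ is the all-idle contraction if $I$ is a leaf, and $T_I^0=G_{I^+}G_{I^-}$ otherwise. Define memory vectors by $g_{\rm root}=\Phi_M$, $g_{I^-}=g_I$ and $g_{I^+}=G_{I^-}g_I$.

Each vector $T^i_Ig_I$ or $G_Ig_I$ is a convex combination $\sum_sq_sT_s\Phi_M$, over patterns $s$ that obey the cap on an initial stretch of windows. Let $|\psi_s\rangle$ be the input for pattern $s$. The squared norm of the combination is exactly the fidelity on that stretch for the test input $\sum_s\sqrt{q_s}|s\rangle|\psi_s\rangle$, where the discriminator keeps $s$. It is therefore at least $1-\varepsilon$.

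For $0\le i\le r$ put $\lambda_I^i=\|g_I\|^2-\|T_I^ig_I\|^2\ge0$, and put

$$
v_I=p\|T^0_Ig_I-G_Ig_I\|^2+\mu\sum_{i\ge1}\|T^i_Ig_I-G_Ig_I\|^2 .
$$

Then $\|g_I\|^2-\|G_Ig_I\|^2=p\lambda^0_I+\mu\sum_{i\ge1}\lambda_I^i+v_I$. At an internal node, $\lambda_I^0$ is the sum of the left-hand sides for the two children. Unrolling this identity from the root gives

$$
\sum_I\Big(v_I+\mu\sum_{i\ge1}\lambda_I^i\Big)+\sum_{I\text{ leaf}}\lambda^0_I\le3\varepsilon .
\tag{6}
$$

*Descending the tree.* For $1\le i\le r$ and $0\le j\le L$, define the following sums over nodes of depth $j$:

$$
X_j^i=\sum_I\Delta_{T_I^i}(g_I),\qquad Z_j=\sum_I\big[\mathcal E(g_I)-\mathcal E(G_Ig_I)\big].
$$

Also let $Z_{L+1}$ be the sum of $\Delta_{T^0_I}(g_I)$ over the leaves. Since the final memory is trivial, $X_0^i=Z_0=\log M$.

At an internal node,

$$
\Delta_{T^i_I}(g_I)=\Delta_{T^i_{I^-}}(g_{I^-})+\Delta_{T^i_{I^+}}(T^i_{I^-}g_{I^-}),
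$$

and $\|g_{I^+}-T^i_{I^-}g_{I^-}\|^2\le v_{I^-}/\mu$. Applying (5) to the later children and (3) to the earlier ones yields

$$
X^i_{j+1}\le(1+\xi)X^i_j+2\xi n\log d+4\cdot2^j+\frac{8\Lambda}{\xi\mu}\sum_{I\text{ of depth }j+1}v_I .
$$

Since $(1+\xi)^L\le1+2\xi L$, iterating and using (6) gives

$$
X_j^i\le\log M+C\Gamma\qquad\text{for all }i,j.
\tag{7}
$$

Next, consider the mixture of the vectors $T^i_Ig_I$ with weights $p,\mu,\dots,\mu$. It equals $|G_Ig_I\rangle\langle G_Ig_I|$ plus a positive operator of trace $v_I$. By (2),

$$
p\,\mathcal E(T^0_Ig_I)+\mu\sum_{i\ge1}\mathcal E(T^i_Ig_I)\le\mathcal E(G_Ig_I)+\Lambda v_I+1 .
$$

Summing over depth $j$ gives $Z_j\le pZ_{j+1}+\mu\sum_iX^i_j+\sum_I(\Lambda v_I+1)$. Together with (6), (7) and $p^{L+1}\ge1/3$, this implies

$$
Z_{L+1}\ge\log M-C\Gamma .
\tag{8}
$$

*Inside a window.* Fix a nonempty leaf and drop its subscript. Let $x_i$ be obtained from $x_0=g$ by $i$ idle segments. Let $x_i'$ be obtained from $x_{i-1}$ by an active $i$th segment. If $T_{>i}$ is the idle contraction for the remaining segments, then $T^0g=T_{>i}x_i$ and $T^ig=T_{>i}x'_i$. Because $I-T_{>i}^\dagger T_{>i}\ge0$,

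$$
\|x_i-x_i'\|^2\le\|T^0g-T^ig\|^2+2\lambda^0+2\lambda^i\le2v/\mu+2\lambda^0+2\lambda^i .
$$

By (6), the sum of these squared distances over all windows is at most $C\varepsilon/\mu$.

Now write

$$
\Delta_{T^i}(g)=[\mathcal E(g)-\mathcal E(x_{i-1})]+[\mathcal E(x_{i-1})-\mathcal E(x'_i)]+\Delta_{T_{>i}}(x_i').
$$

Bound the second bracket by (4), using $\|x_i'\|^2\ge1-\varepsilon$. Compare the last term with $\Delta_{T_{>i}}(x_i)$ by (5), noting that $\Delta_{T_{>i}}(x_i')\le\Delta_{T^i}(g)+w\log d$ by (3). The result is

$$
\begin{aligned}
(1+\xi)\Delta_{T^i}(g)\ge{}&\Delta_{T^0}(g)-[\mathcal E(x_{i-1})-\mathcal E(x_i)]+(1-2\varepsilon)w_i\log d\\
&-3\xi w\log d-5-8\Lambda\|x_i-x_i'\|^2/\xi .
\end{aligned}
$$

The brackets sum over $i$ to $\Delta_{T^0}(g)$. Summing over $i$ and over all windows, we find that

$$
(1+\xi)\sum_{i=1}^rX_L^i\ge(r-1)Z_{L+1}+n\log d-C\Gamma .
$$

By (7) and (8), $r\log M\ge(r-1)\log M+n\log d-C\Gamma$, as required. ∎

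### B. Upper bound

**Proposition 2.** *For every $R>S(E)$ there is a constant $C$ such that $\varepsilon^*(n,w,R)\le C/\log^2(2n/w)$ whenever $w$ divides $n$.*

A variable-length code leaves an input-dependent surplus of entanglement, which must be destroyed so that it does not record the input. However, the surplus of one round can be negative, and only its sum over a window is sure to be nonnegative. The protocol below parks the surplus in stacks that are discharged at fixed times. Each stack is filled by a weighted average of earlier rounds and emptied by the mirror-image average of later rounds. What remains is a Hilbert transform of the input sequence, divided by the number of time scales.

**Proof.** We may assume that $n/w$ is large.

*Parameters.* Fix $\delta=1/q$, with $q$ an integer and $S(E)+13\delta<R$. Let $|b\rangle$ be an energy eigenbasis, and let $\gamma_b$ be the Gibbs probabilities. Round $-\log\gamma_b$ up to a multiple $c_b$ of $\delta$, so that $\sum_b2^{-c_b}\le1$.

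Choose a multiple $R_0$ of $\delta$ in $[S(E)+\delta,S(E)+2\delta]$. Call $u_b=R_0-c_b$ the *surplus*, and let the integer $\bar u\ge1$ bound every $|u_b|$. Since $-\log\gamma_b$ is an increasing affine function of the energy, the total surplus of a window obeying the cap is nonnegative.

Put $L=\lfloor\frac12\log(n/w)\rfloor$. Group the rounds into *epochs* of $2^L$ windows, that is, of $m=2^Lw$ rounds. Then $m/n\le2^{-L}$ and $m\ge\sqrt n/2$. By appending fewer than $m$ idle rounds, we may assume that $m$ divides $n$. Within an epoch, number the windows $s=1,\dots,2^L$. Define

$$
k(s)=\operatorname{sgn}(s)\,2^{-j}/L\qquad\text{for }2^j\le|s|<2^{j+1},\ 0\le j<L,
$$

and $k(s)=0$ otherwise. The positive values of $k$ sum to one.

*The battery.* All coordinates lie on the grid $\mathbb Z/Q$, where $Q=qL2^L$. Each grid point has length $1/Q$. Put $J=\lceil\delta n\rceil$. A label consists of a *position* and a *reserve* $z\in[0,3J]$. A position is one of the following:

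- a point $x\in(0,J]$ of the *ladder*;
- a point $y\in(-\bar uw,5\bar uw]$ of one of $3\cdot2^L$ *stacks*, indexed by the integers $i\in(-2^L,2^{L+1}]$.

The ladder point $x$ has *height* $x$. The points $y>0$ of a *charged* stack have height $J$, and all other stack points have height zero. The level of a label is

$$
\text{height}+z+R_0\cdot(\text{rounds left})+6\delta m\cdot(\text{epochs left}).
$$

All stacks are charged when an epoch begins. Before window $s$, the stacks $i\le s$ are discharged, and after the last window all the others are. Discharging only lowers levels, so it is free.

*One round.* In window $s$, the *move by $u\ge0$* is the following map of positions.

1. Each stack $i<s$ gives up its lowest piece, of length $|k(i-s)|u$, and slides down.
2. These pieces enter the foot of the ladder in a fixed order, and the ladder slides up by $u$.
3. The piece leaving the top of the ladder is cut into pieces of lengths $k(i-s)u$. These are pushed into the stacks $i>s$ at $y=0$, and the parts $y>0$ of those stacks slide up.

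The move by $-u$ is the inverse map. On input $b$, apply the move by $u_b$, and adjust $z$ so that height plus reserve increases by exactly $u_b$. The adjustment is at most $\bar u$ in size, and it is zero for ladder points farther than $\bar u$ from both ends. The map is left undefined if it would leave the label set. It is injective and changes the level by $-c_b$, so Lemma 1(a) implements it while delivering $|b\rangle$ to Bob.

*The battery state.* Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. Put $\sigma=\delta w$ and $\phi(y)=\varphi(y/\sigma)$. Let $\psi$ be the unit vector on positions proportional to $1$ on the ladder and to $\phi(y)$ on each stack. Before normalization its squared norm, weighted by length, is $\mathcal Z=J+O(m)$. Let $f$ be the unit vector on reserves proportional to the tent function on $[J,2J]$. Each epoch is meant to begin in the state $\psi\otimes f$.

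*Resetting.* Write $g_{\rm out}$ for $\psi\otimes f$ with the levels at the end of an epoch. Write $g_{\rm in}$ for $\psi\otimes f$ with the levels at the start of the next one. Charging the stacks raises a weight of at most $3\cdot2^L\cdot2\sigma/\mathcal Z=6\delta m/\mathcal Z$ from height $0$ to height $J$. The ladder has weight $1/\mathcal Z$ per unit height, and $g_{\rm out}$ has $6\delta m$ extra units of level. Hence the level distribution of $g_{\rm out}$ stochastically dominates that of $g_{\rm in}$.

Choose a coupling $P(\ell,\ell')$ of these distributions supported on $\ell\ge\ell'$. The reset has three steps.

1. Map the level-$\ell$ component of $g_{\rm out}$ to $\sum_{\ell'}\sqrt{P(\ell,\ell')}|\ell,\ell'\rangle$, and annihilate everything orthogonal to these components.
2. Lower the level of $|\ell,\ell'\rangle$ from $\ell$ to $\ell'$.
3. Map $\sum_\ell\sqrt{P(\ell,\ell')}|\ell,\ell'\rangle$ to the level-$\ell'$ component of $g_{\rm in}$, again annihilating the orthogonal complement.

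Lemma 1 implements this contraction $\mathsf R$ with $O(\log n)$ further ebits. It satisfies $\mathsf Rg_{\rm out}=g_{\rm in}$ and $\mathsf R=\mathsf R\Pi$, where $\Pi$ projects onto the span of the level components of $g_{\rm out}$.

The total entanglement used is at most $4J+n(R_0+6\delta)+(n/m)\,O(\log n)$. This is below $nR$ when $n/w$ is large.

*Reference vectors.* Purify the discriminator, and let $\chi$ be its state when it uses the ideal channel. Expand $\chi=\sum_a\chi_a$ over the strings $a$ of basis inputs in the current epoch so far. The terms need not be orthogonal, but only strings obeying the cap contribute. With $s(t)$ the window of round $t$, put

$$
h_i(a)=\sum_tk(i-s(t))\,u_{a_t}.
$$

I claim that the moves take $\psi$ to the vector $\psi^a$ that is unchanged on the ladder and proportional to $\phi(y-h_i(a))$ on stack $i$. This holds provided that the profile equals one wherever pieces enter or leave a stack.

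For a charged stack, completed windows contribute nonnegative amounts to $h_i$, and the current window contributes at least $-\bar uw/L$. So $h_i\ge-\sigma$ once $L\ge\bar u/\delta$, as needed at $y=0$. For a discharged stack, $h_i\ge-\bar uw$, as needed at its foot. Finally, $|h_i|\le2\bar uw$, so the upper end of a stack is never reached. The claim follows.

Take as references the unit vectors $\Psi=\sum_a\chi_a\otimes\psi^a\otimes f$ during an epoch, and $\chi\otimes g_{\rm in}$ after a reset. For the contraction $K_l$ of the $l$th step, which is a round or a reset, set

$$
\alpha_l=\|K_l\Psi_{l-1}-\Psi_l\|,\qquad\beta_l=1-\|K_l\Psi_{l-1}\|^2 .
$$

Extend each $K_l$ to an isometry by sending its failure branch to a fresh orthogonal subspace, on which later steps act trivially. Telescoping shows that the final unit vector is within $\sum_l\alpha_l+(\sum_l\beta_l)^{1/2}$ of the final reference. Therefore

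$$
\text{infidelity}\le\Big(\sum_l\alpha_l+\sqrt{\textstyle\sum_l\beta_l}\Big)^2 .
\tag{9}
$$

*Error of a round.* Here $\beta_l=0$, and the only discrepancy is the adjustment of the reserve. It affects a part of $\Psi$ of weight $O(m/J)$, because the ladder part of $\Psi$ is exactly that of $\chi\otimes\psi\otimes f$. It changes $f$ by $O(1/J)$ in norm. So all rounds together contribute at most $CnJ^{-1}\sqrt{m/J}\le C2^{-L/2}$ to $\sum_l\alpha_l$.

*Error of a reset.* Before a reset, $\Psi=\chi\otimes g_{\rm out}+e\otimes f$, where $e=\sum_a\chi_a\otimes(\psi^a-\psi)$ is supported on the stacks. Appendix A proves that, for all real $\theta$ and with $\vartheta=\theta w\bar u$,

$$
\sum_i\Big\|\sum_a\big(e^{i\theta h_i(a)}-1\big)\chi_a\Big\|^2\le C\,\frac{2^L}{L^2}\,\vartheta^2(1+|\vartheta|)^4 .
\tag{10}
$$

Let $D$ be the Fourier transform, on the grid, of the finitely supported function $Q[\phi(y)-\phi(y-1/Q)]$. Then

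$$
\begin{aligned}
\|e\|^2&\le\frac CJ\int_{-\pi Q}^{\pi Q}\frac{|D(\theta)|^2}{\theta^2}\sum_i\Big\|\sum_a\big(e^{i\theta h_i(a)}-1\big)\chi_a\Big\|^2d\theta\\
&\le\frac{C2^Lw^2}{JL^2}\int_{-\pi Q}^{\pi Q}|D(\theta)|^2(1+w^4\theta^4)\,d\theta\ \le\ \frac{Cm}{JL^2}.
\end{aligned}
$$

The first inequality follows from Plancherel's theorem and $Q|1-e^{i\theta/Q}|\ge2|\theta|/\pi$. The second is (10). The last holds because smoothness of $\varphi$ gives $\int|D|^2\le C/\sigma$ and $\int\theta^4|D|^2\le C/\sigma^5$.

The positive operator $I-\mathsf R^\dagger\mathsf R$ annihilates $g_{\rm out}$, so $\beta_l\le\|e\|^2$. Moreover $\alpha_l\le\|\Pi(e\otimes f)\|$.

To bound this norm, let $p(z)$ be the probability in $g_{\rm out}$ that height plus reserve equals $z$. At this stage all stack points have height zero, and they carry weight $O(m/J)$ in $\psi$. The Cauchy–Schwarz inequality, applied at each level, gives

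$$
\|\Pi(e\otimes f)\|^2\le C\,\frac mJ\,\|e\|^2\sum_z\frac{f(z)^4}{p(z)} .
$$

For $z=J+j/Q$ with $1\le j\le QJ$, we have $f(z)^2\le Cj^2/(QJ)^3$ and

$$
p(z)\ge(Q\mathcal Z)^{-1}\sum_{z'\le z}f(z')^2\ge c\,j^3/(QJ)^4 .
$$

So the sum over $z$ is bounded by a constant, and $\alpha_l\le Cm/(JL)$.

There are $n/m$ resets, and $J\ge\delta n$. They contribute at most $C/L$ to $\sum_l\alpha_l$ and at most $C/L^2$ to $\sum_l\beta_l$. By (9), the infidelity is at most $C/L^2$. ∎

### C. The optimal error

Combining Propositions 1 and 2 gives the main result of this section.

**Theorem 1.** *Consider the noiseless channel $\mathrm{id}_d$, with $0<E<\operatorname{Tr}\{H_A\}/d$ and $S(E)<R<\log d$. There are constants $c,C,w_0>0$ such that, for all $w\ge w_0$ and all multiples $n$ of $w$,*

$$
\frac{c}{\log^2(2n/w)}\ \le\ \varepsilon^*(n,w,R)\ \le\ \frac{C}{\log^2(2n/w)} .
$$

**Corollary 1.** *Under the total cap, $E_C(\mathrm{id}_d;E)=\log d$, whereas $E^{(p)}_C(\mathrm{id}_d;E)=S(E)$. If $w\to\infty$ and $w=o(n)$, then the sequential cost at vanishing infidelity is $S(E)$, but at infidelity $o(1/\log^2(2n/w))$ it is $\log d$.*

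**Proof.** The values $\log d$ follow from (1) and teleportation. The subspace of a window with energy at most $wE$ has dimension $2^{w(S(E)-o(1))}\le2^{wS(E)}$. A parallel simulator can teleport this subspace, and the sequential upper bound is Proposition 2.

Conversely, test with a maximally entangled state on the product of these subspaces. The fidelity is then at most $M$ divided by the dimension of that product. ∎

**Remark 1.** In trace distance, Theorem 1 places the optimal error between $c/\log^2(2n/w)$ and $C/\log(2n/w)$. The two bounds are shown to match only in infidelity.

## IV. Bosonic Gaussian channels

Let $H_A=\hat n$ be the photon number. Let $\mathcal N$ be the pure-loss channel $\mathcal L_\eta$ with $\eta\in(0,1)$, or the pure amplifier $\mathcal A_G$ with $G>1$. In the second case, set $\eta=1/G$. Define

$$
\nu(N)\equiv\frac{\eta N}{1+(1-\eta)N}.
$$

Both channels arise from one instrument: a beamsplitter of transmissivity $\eta$, followed by heterodyne detection of the environment. On a coherent state $|\beta\rangle$, it outputs $|\sqrt\eta\beta\rangle$ and the outcome $\alpha=\sqrt{1-\eta}\,\beta+\zeta$, where $\zeta$ is a standard complex Gaussian. Discarding $\alpha$ gives $\mathcal L_\eta$. First displacing the output by $\sqrt{G-1}\,\alpha$ gives $\mathcal A_G$.

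Let $\phi^N$ be the two-mode squeezed vacuum with $N$ photons per mode on average. By [2, Proposition 6] and its proof, the entanglement of formation of $\mathcal N(\phi^N)$ is additive and is attained by heterodyning the environment. That measurement leaves Bob a displaced thermal state with $\nu(N)$ thermal photons. Together with the proof of [2, Proposition 4], this gives the following known statement:

(★) *Simulators whose error on the test input $(\phi^N)^{\otimes n}$ tends to zero have asymptotic rate at least $g_2(\nu(N))$.*

### A. A constraint on the mean photon number

The constraint proposed in [2] is $\frac1n\sum_t\langle\hat n_t\rangle\le N_S$, imposed both with the channel and with the simulator.

**Proposition 3.** *For every $N_S>0$, the entanglement cost of $\mathcal N$ under this mean constraint equals its unconstrained cost $g_2(\eta/(1-\eta))$.*

**Proof.** Fix $N>N_S$. The discriminator flips a coin and keeps the result. With probability $N_S/N$ it tests with $(\phi^N)^{\otimes n}$, and otherwise it sends the vacuum. This satisfies the constraint, and the trace distance is at least $N_S/N$ times that for $(\phi^N)^{\otimes n}$. So (★) applies for every $N$, and we let $N\to\infty$. The matching upper bound is [2, Theorem 2]. ∎

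Thus a saving requires a constraint that rules out rare bright inputs.

### B. Upper bound under a total cap

**Proposition 4.** *For every $N_S>0$, we have $E_C(\mathcal N;N_S)\le g_2(\nu(N_S))$.*

**Proof.** Write $\nu=\nu(N_S)$ and fix $\delta>0$. For real $\mu$, put $\tau=\sqrt\eta-\mu\sqrt{1-\eta}$. Choose $\mu$ to minimize $\mu^2+\tau^2N_S$. The minimum is $\nu$.

The battery has integer labels $0\le z\le n(\nu+2\delta)$. After $t$ rounds, the level of $z$ is

$$
z\log(1+1/\nu)+(n-t)\log(1+\nu).
$$

Its initial state $f$ is a normalized tent function on $[n(\nu+\delta),n(\nu+2\delta)]$. The rate is $g_2(\nu)+O(\delta)+o(1)$.

In each round, Alice applies the instrument, announces $\alpha$, and displaces the output by $-\mu\alpha$. She sends it in the photon-number basis by Lemma 1(a), with $\pi_bz=z-b$. This is allowed because $\sum_b\nu^b/(1+\nu)^{b+1}=1$. Bob undoes the displacement and, for the amplifier, displaces by $\sqrt{G-1}\,\alpha$.

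Let $V$ be the isometry of the instrument, with $\alpha$ kept in a register. Let $\hat m$ be the photon number after the displacement by $-\mu\alpha$. On input $|\beta\rangle$, and given $\zeta$, it is Poisson with mean $|\tau\beta-\mu\zeta|^2$.

Let us first allow $z$ to range over all integers. Since $z$ never increases, the successful branch of the actual protocol is obtained by projecting onto $z\ge0$ at the end.

*The battery does not run out.* Take $s>1$ close to one. A Gaussian integral gives the coherent-state expectations of $V^\dagger s^{\hat m}V$, and these determine the operator:

$$
V^\dagger s^{\hat m}V=\gamma\,y^{\hat n},\qquad\gamma=\frac1{1-\mu^2(s-1)},\qquad y=1+\gamma\tau^2(s-1).
$$

Hence $s^{\hat m/2}V=\sqrt\gamma\,V'y^{\hat n/2}$ for an isometry $V'$.

Fix an initial label $z_0$, and insert $s^{\hat m/2}$ in every round. This multiplies the amplitude of the final label $z$ by $s^{(z_0-z)/2}$. Split the resulting vector according to the total number $j$ of input photons, which is at most $nN_S$ by the cap. The $j$th term is $\gamma^{n/2}y^{j/2}$ times a vector of norm at most one. Indeed, that vector is a Fourier coefficient of the unit vector obtained by applying $V'e^{i\vartheta\hat n}$ and the battery shift in every round.

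Summing over $j$ and $z_0$, the probability that $z<0$ at the end is at most

$$
\operatorname{poly}(n)\,\big(\gamma\,y^{N_S}s^{-\nu-\delta}\big)^n .
$$

The natural logarithm of the bracket is $-\delta(s-1)+O((s-1)^2)$. So this probability is exponentially small for suitable $s$.

*The battery does not disturb the output.* In the Fourier basis of $z$, the protocol is a mixture over $\theta\in[-\pi,\pi]$ of protocols that apply $e^{i\theta\hat m}V$ in every round. For the tent function, the mean of $\theta^2$ is $O(1/n^2)$.

Since $\alpha$ is classical, a phase depending only on $\alpha$ has no effect. We may therefore replace $\hat m$ by

$$
X=\hat m-\mu^2-\frac{\tau^2}{1-\eta}\big(|\alpha|^2-1\big).
$$

This is the Kraus-span cancellation familiar from metrology [18], and it is the step that needs $\eta<1$. On input $|\beta\rangle$, the conditional mean of $X$ given $\zeta$ is

$$
-2\tau\Big(\mu+\frac{\tau}{\sqrt{1-\eta}}\Big)\operatorname{Re}(\bar\beta\zeta)+\Big(\mu^2-\frac{\tau^2}{1-\eta}\Big)(|\zeta|^2-1).
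$$

Thus $X$ has mean zero, and its second moment is an affine function of $|\beta|^2$. It follows that $V^\dagger XV=0$ and $V^\dagger X^2V\le C(1+\hat n)$.

Let $\Psi_t^\theta$ be the purified state just before call $t$, when $e^{i\theta X}V$ is used in every round. As in [7], the first-order term drops out of the overlap with the ideal state:

$$
\begin{aligned}
\big|\langle\Psi^0_{t+1}|\Psi^\theta_{t+1}\rangle-\langle\Psi^0_t|\Psi^\theta_t\rangle\big|&=\big|\langle\Psi^0_t|V^\dagger(e^{i\theta X}-1-i\theta X)V|\Psi_t^\theta\rangle\big|\\
&\le\tfrac12\theta^2\,\|XV\Psi_t^0\|\,\|XV\Psi^\theta_t\|\\
&\le C\theta^2\big(1+\langle\hat n_t\rangle_0+\langle\hat n_t\rangle_\theta\big).
\end{aligned}
$$

The cap implies $\sum_t\langle\hat n_t\rangle_\theta\le nN_S$ for every $\theta$. To see this, insert $e^{i\vartheta\hat n}$ before every call. The final unit vector is a trigonometric polynomial in $\vartheta$ of degree at most $nN_S$. By Bernstein's inequality, its derivative has norm at most $nN_S$. The inner product of the vector with its derivative at $\vartheta=0$ is $i\sum_t\langle\hat n_t\rangle_\theta$.

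The final overlap is therefore within $C\theta^2n$ of one, and the trace distance is at most $C|\theta|\sqrt n$. Averaging over $\theta$ gives $O(1/\sqrt n)$, uniformly over discriminators. Finally, let $\delta\to0$. ∎

### C. Entanglement cost of pure-loss and pure-amplifier channels

**Theorem 2.** *Under a total cap of $nN_S$ photons, with $N_S>0$, $\eta\in(0,1)$ and $G>1$,*

$$
\begin{aligned}
E_C(\mathcal L_\eta;N_S)=E_C^{(p)}(\mathcal L_\eta;N_S)&=g_2\!\left(\frac{\eta N_S}{1+(1-\eta)N_S}\right),\\
E_C(\mathcal A_G;N_S)=E_C^{(p)}(\mathcal A_G;N_S)&=g_2\!\left(\frac{N_S}{G+(G-1)N_S}\right).
\end{aligned}
$$

*For the noiseless bosonic channel, $E_C(\mathrm{id};N_S)=\infty$.*

**Proof.** Proposition 4 gives the upper bounds. For $N<N_S$, project $(\phi^N)^{\otimes n}$ onto inputs with at most $nN_S$ photons. The resulting parallel test obeys the cap. By the law of large numbers, its trace distance from $(\phi^N)^{\otimes n}$ tends to zero. Apply (★) and let $N\to N_S$.

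A simulator of the noiseless bosonic channel also simulates $\mathrm{id}_d$ on the lowest $d$ number states, once Bob maps all other outputs to a fixed state. By Corollary 1, its rate is at least $\log d$ for every large $d$. ∎

As $N_S\to\infty$, these formulas recover [2, Theorem 2]. As $\eta\to1$, they tend to the finite value $g_2(N_S)$. The capped sequential cost is thus discontinuous at the noiseless channel.

## V. Conclusion

This paper has answered the question of [2] on energy-constrained simulation for the noiseless, pure-loss and pure-amplifier channels. For the last two, a total cap lowers the cost exactly to Wilde's lower bound, whereas a mean constraint does not lower it at all. For the noiseless channel, a total cap is of no use. A cap on long windows of length $o(n)$ restores the Schumacher rate, but the optimal infidelity then decays only as $1/\log^2(2n/w)$.

Several questions remain. The proof of Proposition 4 works because the environment can estimate the input energy. This suggests that, for a general channel under a total cap, only the part of the constraint visible to the environment should matter. It would also be good to extend Theorem 2 to thermal channels, and to settle the order of the trace-distance error in Remark 1.

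## Appendix A: A time-ordered Hilbert transform

This appendix proves (10). I write $x$ for the stack index, and $\|v\|_{\rm rms}$ for the root mean square of $\|v(x)\|$ over the $3\cdot2^L$ stacks.

Take the discriminator's operations to be unitaries on one Hilbert space. Let $\hat u_t$ be the surplus observable of round $t$, conjugated to the end of the epoch. Then $\sum_ae^{i\theta h_x(a)}\chi_a=W(x)\chi$, where $W(x)$ is the time-ordered product of the unitaries $\exp[i\theta k(x-s(t))\hat u_t]$. We must show that

$$
\|(W-I)\chi\|_{\rm rms}\le C|\vartheta|(1+|\vartheta|)^2/L .
$$

Let $U_s=(w\bar u)^{-1}\sum_{t:s(t)=s}\hat u_t$, with $U_s=0$ outside the epoch, so that $\|U_s\|\le1$. Define

$$
D_j(x)=L\sum_{2^j\le|x-s|<2^{j+1}}k(x-s)U_s,\qquad\Sigma_j=D_0+\dots+D_j .
$$

The operator $\Sigma_j$ is a convolution of the sequence $(U_s)$ with a scalar kernel. At frequency $0<|\omega|\le\pi$, the Fourier transform of the kernel is bounded by

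$$
\sum_{l\le j}2^{1-l}\Big|\sum_{2^l\le s<2^{l+1}}\sin s\omega\Big|\le C\sum_{l\ge0}\min\Big\{2^l|\omega|,\frac1{2^l|\omega|}\Big\}\le C .
$$

Divide the stacks into *runs* of $2^j$ consecutive indices. On one run, $\Sigma_j$ involves at most $5\cdot2^j$ windows. So Plancherel's theorem gives $\sum_{x\in\text{run}}\|\Sigma_j(x)v\|^2\le C2^j\|v\|^2$ for every fixed vector $v$. A varying vector $v(x)$ is its initial value on the run plus its increments. Minkowski's inequality then gives

$$
\|\Sigma_jv\|_{\rm rms}\le C\Big(\max_x\|v(x)\|+\operatorname{var}_j(v)\Big),
\tag{A1}
$$

where $\operatorname{var}_j(v)$ is the largest total variation of $v$ along a run.

Let $P_j(x)$ collect the factors of $W(x)$ with $2^j\le x-s<2^{j+1}$. Let $F_j(x)$ collect those with $2^j\le s-x<2^{j+1}$. Then $W=F_{L-1}\cdots F_0P_0\cdots P_{L-1}$. The exponents in each $P_j$ or $F_j$ have norms summing to at most $\kappa\equiv|\vartheta|/L$. Hence

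$$
\|P_j-I\|,\ \|F_j-I\|\le\kappa,\qquad\|F_jP_j-I-i\vartheta D_j/L\|\le2\kappa^2 .
$$

Put $\mathbf P_j=P_j\cdots P_{L-1}$ and $\mathbf F_j=F_{L-1}\cdots F_j$, with $\mathbf P_L=\mathbf F_L=I$. Telescoping gives $W-I=\sum_j\mathbf F_{j+1}(F_jP_j-I)\mathbf P_{j+1}$. Up to an operator of norm at most $2\vartheta^2/L$, this equals $i\vartheta/L$ times

$$
\sum_{j=0}^{L-1}\mathbf F_{j+1}D_j\mathbf P_{j+1}=\Sigma_{L-1}+\sum_{j=0}^{L-2}\Big[(\mathbf F_{j+1}-\mathbf F_{j+2})\Sigma_j\mathbf P_{j+1}+\mathbf F_{j+2}\Sigma_j(\mathbf P_{j+1}-\mathbf P_{j+2})\Big],
\tag{A2}
$$

where the equality is summation by parts.

Increasing $x$ by one adds at most one window to $P_l$ and removes at most one. So $\|P_l(x+1)-P_l(x)\|\le2\kappa2^{-l}$. Consequently $\operatorname{var}_j(\mathbf P_{j+1}\chi)$ and $\operatorname{var}_j(\mathbf P_{j+2}\chi)$ are both at most $2\kappa$.

Now apply (A2) to $\chi$ and use (A1). The first term has root mean square at most $C$, and each bracket has root mean square at most $C\kappa(1+\kappa)$. The total is at most $C(1+|\vartheta|)^2$, which proves (10). ∎
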